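\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\Theta}
\newcommand{\Om}{\Omega}
\newcommand{\mf}{\mathfrak}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\cl}{cl}

\title{Order and classification of control sets\\ on maximal compact subgroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $G=KAN$ be a connected semisimple Lie group and $S$ an open subsemigroup of $G$. For groups with finite center and a complexification, Patr\~ao and dos Santos labelled and counted the control sets of $S$ on $K\simeq G/AN$, and partly described their order. We determine this order completely and classify the families of subsets that occur as control sets. Our only assumption is that $S$ has an invariant control set, which is automatic if the center is finite and cannot be dropped otherwise. The control sets correspond to the orbits on $G/AN$ of an open subgroup $Q$ of a parabolic subgroup, and their order is the reverse of the closure order. They are given by explicit formulas in terms of a transverse pair of open subsets of $G/Q$ and of the opposite space. Every $Q$ and every transverse pair occur. As an application, we find all the ordered sets formed by the control sets of open semigroups on any compact homogeneous space of a connected Lie group.
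\end{abstract}

\noindent\textbf{Keywords:} Control sets, semigroups, maximal compact subgroups, extended Bruhat order

\noindent\textbf{MSC Classification:} 22E46, 22F30, 54H15, 93B05

\section{Introduction}

The subject of this paper is the action of an open subsemigroup $S$ of a connected semisimple Lie group $G=KAN$ on the homogeneous space $G/AN$. This space is diffeomorphic to $K$, which is a maximal compact subgroup when the center of $G$ is finite. On flag manifolds, the control sets of $S$ were described through the Weyl group $W$ by San Martin and Tonelli (see \cite{sm93,smt}), and San Martin \cite{sm98} showed that their order is the reverse of the Bruhat--Chevalley order. The invariant control sets of connected semigroups on $K$ were studied in \cite{sms}. The general case was treated by Patr\~ao and dos Santos \cite{ps1}, for groups with finite center and a complexification. They labelled the control sets as $\D(u)$, with $u$ in the extended Weyl group $U$, and described their transitivity sets by fixed points of regular elements. They also proved that the number of control sets on $K$ equals the number of invariant ones times the number of control sets on the maximal flag manifold. In a second paper \cite{ps2}, they showed that the control sets correspond to the cosets of a subgroup $U(S)$ of $U$, and that each relation of the extended Bruhat order on $U(S)\backslash U$ gives a relation between control sets. In the other direction they obtained only a weaker necessary condition, and the order remained undetermined even for the matrices with positive entries in $\mathrm{Sl}(3,\R)$ (see \cite{ps2}, Theorem 1.3 and Example 1.5). These theorems also leave open which subgroups $U(S)$, which numbers and which subsets of $K$ actually occur.

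We answer these questions. Let $P_0$ be the identity component of the minimal parabolic subgroup. Our first main result (see Theorem \ref{thm:order}) holds for any center and for any open semigroup that meets the positive Weyl chamber. Up to conjugation, this covers every open semigroup that has a control set on $G/AN$. It provides a closed semigroup $T\supset P_0$ such that
\[
\D(u)\leq \D(v) \quad\text{if and only if}\quad v\in\cl(TuP_0),
\]
and it shows that every closed semigroup containing $P_0$ arises in this way. The semigroup $T$ is a group exactly when $S$ has an invariant control set. This is the case if the center is finite and, more generally, if the number of control sets is finite and nonzero.

Suppose now that $S$ has an invariant control set. Then $T$ is an open subgroup $Q$ of a parabolic subgroup, and we write $Q^-$ for the opposite subgroup. The second main result (see Theorem \ref{thm:class}) attaches to $S$ two nonempty open sets $\Om^+=\Om^+Q$ and $\Om^-=\Om^-Q^-$ of $G$ such that
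\begin{equation}\label{eq:intro}
(\Om^-)^{-1}\Om^+\subset Q^-Q .
\end{equation}
It states that the control sets of $S$ and their transitivity sets are
\[
\D(u)=\cl(\Om^+ub_0)\cap\Om^-ub_0 \quad\text{and}\quad \D(u)_0=(\Om^+\cap\Om^-)ub_0, \qquad u\in U,
\]
where $b_0$ is the origin of $G/AN$, and that their order is exactly the reverse of the extended Bruhat order on $U(S)\backslash U$. The third main result (see Theorem \ref{thm:real}) is the converse: every such triple $(Q,\Om^+,\Om^-)$ satisfying (\ref{eq:intro}) comes from an open semigroup. Thus the possible families of control sets are completely classified. We also obtain the exact list of possible numbers of control sets (see Corollary \ref{cor:count}), and the possible orders on all compact homogeneous spaces of connected Lie groups (see Theorem \ref{thm:compact}). The three main theorems of \cite{ps1} follow from these results and are not used in the proofs.

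We borrow several ideas. The use of the stable and unstable cells of a regular element of $S$ comes from \cite{smt}, and the relation between orbits of $S$ and Schubert cells comes from \cite{sm98}. Dual pairs of subsets of opposite flag manifolds, and their compression semigroups, were used by San Martin \cite{sm01} to describe maximal semigroups. The subgroups $Q$ and the order on their double cosets were studied by Stecker and Treib \cite{st} in connection with Anosov representations. The new step is to consider the largest $P_0$-bi-invariant subset of an open $S$-invariant set. This subset is closed, and it bounds the invariant set both from inside and from outside (see Lemma \ref{lem:key}).

The paper is organized as follows. Section \ref{sec:prelim} collects the facts we need on control sets, parabolic subgroups and transverse triples. Section \ref{sec:main} begins with the lemma just mentioned, and then treats in turn the order, the classification and compact homogeneous spaces. It ends with three examples: the possible numbers of control sets on $\mathrm{SO}(n)$, the matrices with positive entries in $\mathrm{Sl}(n,\R)$, and semigroups without invariant control sets for which the labelling by $U$ fails.

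\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and proves some auxiliary facts. General references are \cite{smt,ps1} for control sets and \cite{knapp,warner} for semisimple Lie groups.

\subsection{Semigroups and control sets}

Let $S$ be a nonempty open subsemigroup of a Lie group that acts transitively on a manifold $X$. For $Y\subset X$, the sets $SY$ and $S^{-1}Y$ are open, and
\begin{equation}\label{eq:closure}
S\cl(Y)=SY .
\end{equation}
Indeed, if $y\in\cl(Y)$ and $s\in S$, then the neighborhood $S^{-1}sy$ of $y$ meets $Y$.

A point $x$ is \emph{self-accessible} if $x\in Sx$. The \emph{control set} of such a point and its \emph{transitivity set} are
\[
D=\cl(Sx)\cap S^{-1}x \quad\text{and}\quad D_0=Sx\cap S^{-1}x .
\]
The transitivity sets are open and form a partition of the set of self-accessible points. The orbits $Sx$ and $S^{-1}x$ do not depend on the choice of $x\in D_0$. The control set $D$ is \emph{invariant} if $SD\subset D$, which by (\ref{eq:closure}) amounts to $Sx\subset S^{-1}x$. We write $D\leq D'$ if $D_0'\subset Sx$, and this is a partial order. These notions agree with those of \cite{ps1}, where it is also explained why a semigroup with nonempty interior may be replaced by its interior. The next two lemmas are standard.

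\begin{lemma}\label{lem:exists}
If $X$ is compact, then $S$ has an invariant control set.
\end{lemma}

\begin{proof}
Let $Y$ be a minimal nonempty closed set with $SY\subset Y$. For $y\in Y$ we have $\cl(Sy)=Y$, and so $Sy=SY$ by (\ref{eq:closure}). Hence every $x\in SY$ satisfies $x\in Sx\subset S^{-1}x$.
\end{proof}

We call an equivariant map $p:X\to X'$ between homogeneous spaces \emph{inessential} if each fiber is connected and carries a nonzero finite measure that is invariant under the stabilizer of the fiber.

\begin{lemma}\label{lem:fiber}
If $p$ is inessential, then $D_0\mapsto p^{-1}(D_0)$ is an order isomorphism from the transitivity sets on $X'$ onto the transitivity sets on $X$.
\end{lemma}

\begin{proof}
Self-accessible points project to self-accessible points. So it suffices to show that, if $y\in X'$ is self-accessible, then $S_y=\{s\in S:sy=y\}$ is transitive on $F=p^{-1}(y)$. This is a nonempty open subsemigroup of the stabilizer of $y$. Let $O=S_yx$ with $x\in F$, and let $s\in S_y$. Then $O$ is open in $F$, and $s\cl(O)\subset O$ by (\ref{eq:closure}). The measure of $s\cl(O)$ is at least that of $O$. Hence the open set $O\setminus s\cl(O)$ has measure zero, and it is empty because an invariant measure has full support. Thus $O$ is closed, and $O=F$.
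\end{proof}

\subsection{Homogeneous spaces}

Let $G$ be a connected semisimple Lie group, with arbitrary center. Fix a Cartan decomposition $\mf g=\mf k\oplus\mf s$ with involution $\theta$, a maximal abelian subspace $\mf a\subset\mf s$ and a Weyl chamber $\mf a^+$, with simple roots $\Sigma$. Let $G=KAN$ be the Iwasawa decomposition, $A^+=\exp\mf a^+$, and $N^-$ the subgroup opposite to $N$. Let $M$ and $M_*$ be the centralizer and the normalizer of $\mf a$ in $K$, and $M_0$ their identity component. We put
\[
U=M_*/M_0,\qquad C=M/M_0,\qquad W=M_*/M,\qquad P_0=M_0AN,\qquad P_0^-=M_0AN^- .
\]
An element of $M_*$ and its class in $U$ are denoted by the same letter. We fix $u_0\in M_*$ with $u_0Nu_0^{-1}=N^-$. The origin of $G/AN$ is $b_0$. The right action $(gb_0)m=gmb_0$ of $M$ commutes with the action of $G$.

The structure theory recalled below is usually stated for finite center. It lifts from $\Ad(G)$ to $G$, because the center lies in $M$ and $\Ad$ is injective on $AN$ and on $AN^-$. We have the Bruhat decompositions
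\[
G=NM_*AN=N^-M_*AN ,
\]
the set $N^-MAN$ is dense, and $VP_0$ is open in $G$ whenever $V$ is open in $N^-$. A set $Y\subset G$ is called \emph{bi-invariant} if $P_0YP_0=Y$. In this case $\cl(Y)$ is bi-invariant and $Y=P_0(Y\cap M_*)P_0$. If $h\in A^+$, $u\in M_*$, $n\in N$ and $n^-\in N^-$, then as $k\to\infty$
\begin{equation}\label{eq:contract}
h^{-k}nuA\ni (h^{-k}nh^{k})u\longrightarrow u
\quad\text{and}\quad
h^{k}n^-uA\ni (h^{k}n^-h^{-k})u\longrightarrow u .
\end{equation}
The \emph{extended Bruhat order} of $U$ is defined by $v\leq u$ if $v\in\cl(P_0uP_0)$. For linear groups, it is described by reduced words in \cite{st} and in \cite{ps2}, Theorem 1.1.

\subsubsection{Oriented parabolic subgroups}

Given $\T\subset\Sigma$, choose $H_\T\in\cl(\mf a^+)$ annihilated by exactly the simple roots in $\T$. Let $L_\T$ and $K_\T$ be its centralizers in $G$ and in $K$. Let $N_\T$ and $N_\T^-$ be the connected subgroups given by the positive and by the negative eigenspaces of $\ad H_\T$. The parabolic subgroup
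\[
P_\T=L_\T N_\T=K_\T AN=MP_\T^0
\]
is the normalizer of its Lie algebra $\mf p_\T$, where the superscript $0$ indicates the identity component. Every subalgebra containing the Lie algebra $\mf p$ of $P_0$ is some $\mf p_\T$. The space $G/P_\T$ is compact, the product map $N_\T^-\times P_\T\to G$ is an open embedding, and the double cosets $P_\T gP_\Delta$ are locally closed. We put $W_\T=(K_\T\cap M_*)/M$.

Following \cite{st}, an \emph{oriented parabolic subgroup} is a closed subgroup $Q\supset P_0$. We allow $Q=G$. By the above, these are precisely the open subgroups of the groups $P_\T$. Whenever $Q$ is given, $\T$ denotes the corresponding subset of $\Sigma$, and
\[
L=Q\cap L_\T,\qquad Q^-=LN_\T^-,\qquad a_t=\exp(tH_\T),\qquad U_Q=(Q\cap M_*)/M_0 .
\]
Then $Q=LN_\T$ and $Q\cap Q^-=L$, and $Q^-Q=N_\T^-Q$ is open. The group $Q^-$ is an oriented parabolic subgroup for the opposite chamber. The elements $a_t$ are central in $L$. As $t\to\infty$, conjugation by $a_t$ contracts $N_\T^-$ to the identity, and conjugation by $a_{-t}$ contracts $N_\T$, uniformly on compact sets. We note that
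\begin{equation}\label{eq:bigcell}
Q^-Q\cap M_*=L\cap M_*=Q\cap M_*=Q^-\cap M_* .
\end{equation}
Indeed, if $u\in N_\T^-Q\cap M_*$, then $uQ=a_tuQ\to Q$ in $G/Q$, and so $u\in Q\cap K\subset L$.

For linear groups, item 1 of the next lemma follows from \cite{st}, Lemma 3.10.

\begin{lemma}\label{lem:cosets}
Let $Q$ and $R$ be oriented parabolic subgroups and $u,v\in M_*$.
\begin{enumerate}
\item $QuR=QvR$ if and only if $U_QuU_R=U_QvU_R$.
\item If $\cl(QuR)=\cl(QvR)$, then $QuR=QvR$.
\item $v\in\cl(QuP_0)$ if and only if $v'\leq u$ for some $v'\in U_Qv$.
\item $Qub_0\cap Q^-ub_0=Lub_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R$ be open in $P_\Delta$. For item 1, suppose that $vR=nluR$ with $n\in N_\T$ and $l\in L$. Applying $a_{-t}$ and letting $t\to\infty$, we get $vR=luR$. In the Iwasawa decomposition $L_\T=K_\T A(L_\T\cap uNu^{-1})$, the last two factors are connected, so they lie in $L$, and they fix $uR$. Hence $v=kuk'$ with $k\in K\cap L$ and $k'\in K\cap R\subset K_\Delta$. It follows that both $\mf a$ and $\Ad(k^{-1})\mf a$ contain $H_\T$ and $\Ad(u)H_\Delta$. The centralizer $\mf z$ of these two elements is reductive and $\theta$-stable, and the two subspaces are maximal abelian in $\mf z\cap\mf s$. So there is $z$ in the connected subgroup with Lie algebra $\mf z\cap\mf k$ such that $kz\in M_*$. Since $z\in Q\cap uRu^{-1}$, we have $kz\in Q\cap M_*$ and $vR=kzuR$. Thus $v\in U_QuU_R$. The converse is clear.

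The double coset $QuR$ is open in the locally closed orbit $P_\T uP_\Delta$. Hence it is an embedded submanifold, open and dense in its closure. This gives item 2.

For item 3, let $v\in\cl(QuP_0)$. As $Q^-Q$ is a neighborhood of the identity,
\[
v\in Q^-QuP_0=Q^-N_\T uP_0 .
\]
So $n^-lv\in P_0uP_0$ for some $n^-\in N_\T^-$ and $l\in L$. Then $a_tn^-a_{-t}lv\in P_0uP_0$ for all $t$, and thus $lv\in\cl(P_0uP_0)$. Take $v'\in M_*$ with $lv\in P_0v'P_0$. Then $v'\leq u$, and $v'\in U_Qv$ by item 1. The converse is clear.

For item 4 we must show that $Y=QuP_0\cap Q^-uP_0$ equals $LuP_0$. Both double cosets are embedded submanifolds, since $u_0^{-1}Q^-u_0$ is an oriented parabolic subgroup. They meet transversally, since $\mf q+\mf q^-=\mf g$. After right translation by $u^{-1}$, the tangent space of $Y$ at $u$ is
\[
(\mf q+\Ad(u)\mf p)\cap(\mf q^-+\Ad(u)\mf p)=\mf l+\Ad(u)\mf p ,
\]
because all these subalgebras are sums of weight spaces of $\mf a$. Hence $LuP_0$ contains a neighborhood of $u$ in $Y$. Now $Y$ is a union of sets $LnuP_0$ with $n\in N_\T$. Such a set contains $a_{-t}na_tu$, which tends to $u$, and so it equals $LuP_0$.
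\end{proof}

By item 2, inclusion of closures is a partial order on $Q\backslash G/R$, which we call the \emph{closure order}.

\subsubsection{Transverse triples}

\begin{definition}
A \emph{transverse triple} $(Q,\Om^+,\Om^-)$ consists of an oriented parabolic subgroup $Q$ and nonempty open sets $\Om^\pm\subset G$ such that
\[
\Om^+Q=\Om^+,\qquad \Om^-Q^-=\Om^-,\qquad (\Om^-)^{-1}\Om^+\subset Q^-Q .
\]
We write $\Om=\Om^+\cap\Om^-$, $E^+=\Om^+/Q$ and $E^-=\Om^-/Q^-$.
\end{definition}

The last condition says that $g_+Q$ meets $g_-Q^-$ for all $g_\pm\in\Om^\pm$. In other words, $E^+\times E^-$ lies in the open $G$-orbit of the origin of $G/Q\times G/Q^-$. Therefore the map
\begin{equation}\label{eq:product}
\Om\to E^+\times E^-,\qquad g\mapsto(gQ,gQ^-),
\end{equation}
is open and surjective, and its fibers are cosets of $L$. Every $Q$ belongs to a transverse triple, for instance $(Q,VQ,VQ^-)$, where $V$ is an open neighborhood of the identity with $V^{-1}V\subset Q^-Q$.

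\begin{lemma}\label{lem:triple}
Let $(Q,\Om^+,\Om^-)$ be a transverse triple.
\begin{enumerate}
\item $\Om^+=\Om N$, $\Om^-=\Om N^-$ and $Q\cap M_*=(\Om^-)^{-1}\Om^+\cap M_*$. In particular, $\Om$ determines the triple.
\item $\Om^+ub_0\cap\Om^-ub_0=\Om ub_0$ for all $u\in M_*$.
\item If $g\in\Om$, then $g^{-1}\cl(E^+)$ is a compact subset of $N_\T^-Q/Q$, and $g^{-1}\cl(E^-)$ is a compact subset of $N_\T Q^-/Q^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{eq:product}) and $\Om L=\Om$, we have $\Om^+=\Om Q=\Om N_\T=\Om N$, and likewise for $\Om^-$. The third equality of item 1 follows from (\ref{eq:bigcell}), since $Q\subset(\Om^-)^{-1}\Om^+\subset Q^-Q$.

For item 2, let $x=g_+ub_0=g_-ub_0$ with $g_\pm\in\Om^\pm$, and take $g\in g_+Q\cap g_-Q^-\subset\Om$. By item 4 of Lemma \ref{lem:cosets}, $x\in gLub_0\subset\Om ub_0$. The other inclusion is clear.

For item 3, write $g^{-1}\Om^+=VQ$ with $V\subset N_\T^-$. Since $(\Om^-)^{-1}g$ is a neighborhood of the identity,
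\[
\cl(VP_\T)\subset(\Om^-)^{-1}gVP_\T\subset N_\T^-P_\T .
\]
As $G/P_\T$ is compact, $V$ is relatively compact in $N_\T^-$. This proves the statement for $E^+$, and the one for $E^-$ is symmetric.
\end{proof}

\section{Main Results}\label{sec:main}

Unless stated otherwise, $S$ is a nonempty open subsemigroup of $G$ and control sets are taken on $G/AN$. The Weyl chambers that meet $S$ are recorded by the set
\[
\B(S)=\{g\in G: gA^+g^{-1}\cap S\neq\emptyset\},
\]
which satisfies $\B(S)M=\B(S)$. Replacing $S$ by $g^{-1}Sg$ translates $\B(S)$ and all the control sets on the left by $g^{-1}$.

\subsection{Fixed points and invariant open sets}

The first lemma uses the fixed point argument of \cite{smt}, which does not depend on the center.

\begin{lemma}\label{lem:fixed}
The set of self-accessible points of $G/AN$ is $\B(S)M_*b_0$.
\end{lemma}

\begin{proof}
The point $gub_0$ is fixed by $gAg^{-1}$, which gives one inclusion. Conversely, let $g_1b_0$ be self-accessible. The nonempty open subset $g_1^{-1}Sg_1\cap AN$ of $AN$ contains an element $an$ with $a\in A$ regular. Such an element equals $n_1an_1^{-1}$ for some $n_1\in N$. Take $u\in M_*$ with $uau^{-1}\in A^+$. Then $g=g_1n_1u^{-1}$ lies in $\B(S)$, and $g_1b_0=gub_0$.
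\end{proof}

For $O\subset G$, we denote by $O^\flat$ the largest bi-invariant subset of $O$. All that follows rests on the next lemma.

\begin{lemma}\label{lem:key}
Suppose that $S\cap A^+\neq\emptyset$. Let $O\subset G$ be a nonempty open set with $SO\subset O$ and $OAN=O$.
\begin{enumerate}
\item $O^\flat$ is closed and contains $O\cap M_*$.
\item $O\subset N^-(O\cap M_*)AN\subset N^-O^\flat$, and $O\cap M\neq\emptyset$.
\item If $Y$ is bi-invariant and $Y\subset O\subset N^-Y$, then $O^\flat=\cl(Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $h\in S\cap A^+$. If $u\in\cl(O)\cap M_*$, then $hu\in O$ by (\ref{eq:closure}), and so $u\in huA\subset O$. Thus
\begin{equation}\label{eq:clopen}
\cl(O)\cap M_*=O\cap M_* .
\end{equation}
This set is open and closed in $M_*$, so it is a union of cosets of $M_0$. Let $u$ belong to it and let $n\in N$. By (\ref{eq:contract}), $h^{-k}nu\in O$ for large $k$, and hence $nu\in h^kO\subset O$. It follows that $P_0uP_0=NuM_0AN\subset O$, that is, $u\in O^\flat$. By (\ref{eq:clopen}), the bi-invariant set $\cl(O^\flat)$ then meets $M_*$ only in points of $O^\flat$. So it equals $O^\flat$, which proves item 1.

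Suppose that $O$ meets $N^-uAN$, with $u\in M_*$. Then $n^-u\in O$ for some $n^-\in N^-$, and $h^kn^-uA\subset O$ for all $k\geq 1$. By (\ref{eq:contract}) and (\ref{eq:clopen}), $u\in O$. Item 2 now follows from the Bruhat decomposition and the density of $N^-MAN$.

In item 3, we have $\cl(Y)\subset O^\flat$ by item 1. If $u\in O^\flat\cap M_*$, then $n^-u\in Y$ for some $n^-\in N^-$. Hence $h^kn^-uA\subset Y$ for all $k$, and $u\in\cl(Y)$ by (\ref{eq:contract}). Since $O^\flat$ and $\cl(Y)$ are bi-invariant, they are equal.
\end{proof}

\subsection{Order of control sets}

Suppose that $S\cap A^+\neq\emptyset$. For $u\in U$, the connected set $uM_0b_0$ consists of self-accessible points, so it lies in a single transitivity set. As in \cite{ps1}, the corresponding control set is denoted by $\D(u)$. We also define
\[
T(S)=(SAN)^\flat .
\]
Our first main result says that this set governs the order.

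\begin{theorem}\label{thm:order}
Let $G$ be a connected semisimple Lie group and $S$ an open subsemigroup that meets $A^+$. Then $T=T(S)$ is a closed semigroup containing $P_0$ and, for all $u,v\in U$,
\[
\D(u)\leq\D(v)\quad\text{if and only if}\quad v\in\cl(TuP_0).
\]
Conversely, every closed subsemigroup of $G$ containing $P_0$ equals $T(S)$ for some open semigroup $S$ that meets $A^+$.
\end{theorem}

\begin{proof}
For $u\in M_*$, the set $SuAN$ satisfies the hypotheses of Lemma \ref{lem:key} and contains $u$. Hence it contains $P_0uP_0$, and therefore $SP_0uP_0$. In particular, $SuAN=SANuP_0$. For $u=1$, the lemma shows that $T$ is closed and that $P_0\subset T\subset SAN\subset N^-T$. Multiplying on the right by $uP_0$, we get
\begin{equation}\label{eq:sandwich}
TuP_0\subset SuAN=SANuP_0\subset N^-TuP_0 .
\end{equation}
By Lemma \ref{lem:key}, $(SuAN)^\flat=\cl(TuP_0)$, and $v\in M_*$ lies in $SuAN$ if and only if it lies in this set. This is the stated equivalence. Moreover, $TT\subset SANT=ST\subset SAN$, and $TT$ is bi-invariant. So $TT\subset T$.

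Conversely, let $T\supset P_0$ be a closed semigroup. Take a relatively compact open neighborhood $V$ of the identity in $N^-$, and put
\[
O=VT\quad\text{and}\quad S=\{g\in G: g\cl(V)\subset O\}.
\]
The set $O=VP_0T$ is open and $OT=O$. Hence $S$ is open, $S\subset O$ and $SO\subset O$, and the last inclusion shows that $S$ is a semigroup. If $x\in O$ and $h\in A^+$, then
\[
xh^k\cl(V)=x\,(h^k\cl(V)h^{-k})\,h^k\subset O
\]
for large $k$, that is, $xh^k\in S$. Thus $S$ meets $A^+$ and $SAN=O$. Since $T\subset O\subset N^-T$, Lemma \ref{lem:key} gives $T(S)=T$.
\end{proof}

\begin{proposition}\label{prop:group}
For an open semigroup $S$, the following conditions are equivalent.
\begin{enumerate}
\item $S$ has an invariant control set.
\item Some control set of $S$ is maximal for the order.
\item $\B(S)\neq\emptyset$, and $T(g^{-1}Sg)$ is a group for every $g\in\B(S)$.
\end{enumerate}
They hold if $G$ has finite center, or if the number of control sets is finite and nonzero. When they hold, the invariant control sets are the control sets of the points $gb_0$ with $g\in\B(S)$.
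\end{proposition}

\begin{proof}
An invariant control set is maximal. Now let $\D$ be a maximal control set. By Lemma \ref{lem:fixed}, $\B(S)\neq\emptyset$. Given $g\in\B(S)$, we conjugate so that $g=1$, and we write $T=T(S)$. By item 2 of Lemma \ref{lem:key}, applied to the preimage of $S\D_0$ in $G$, there is $m\in M$ with $\D\leq\D(m)$. Hence $\D=\D(m)=\D(1)m$, and so $\D(1)$ is also maximal.

Let $u\in T\cap M_*$ and $c=u^{|W|}\in T\cap M$. By Theorem \ref{thm:order}, $\D(1)\leq\D(c)$. Hence $\D(c)=\D(1)$, and the same theorem gives $1\in\cl(TcP_0)=Tc$. Thus $u^{-1}=u^{|W|-1}c^{-1}\in T$. Since $T=P_0(T\cap M_*)P_0$, it is a group. This shows that 2 implies 3, and also that every maximal control set is the control set of a point of $\B(S)b_0$.

Assume 3, take $g\in\B(S)$, and conjugate again so that $g=1$. By Lemma \ref{lem:key}, every $x\in Sb_0$ has the form $n^-ub_0$, with $n^-\in N^-$ and $u\in T\cap M_*$. By (\ref{eq:contract}), $ub_0\in\cl(Sx)$. As $1\in TuP_0$, we obtain
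\[
b_0\in Sub_0\subset S\cl(Sx)\subset Sx .
\]
So the control set of $b_0$ is invariant, which gives 1 and completes the description of the invariant control sets. Finally, if the center is finite, then $G/AN$ is compact and Lemma \ref{lem:exists} applies, while a nonempty finite ordered set has a maximal element.
\end{proof}

\subsection{Classification of control sets}

Our second main result describes all the control sets, their forward and backward orbits and their order by means of a single transverse triple.

\begin{theorem}\label{thm:class}
Let $G$ be a connected semisimple Lie group and $S$ an open subsemigroup with an invariant control set $\D$ on $G/AN$. There is a unique transverse triple $(Q,\Om^+,\Om^-)$ such that
\[
\Om=\{g\in\B(S): gb_0\in\D_0\}.
\]
It has the following properties.
\begin{enumerate}
\item $\B(S)=\Om M$.
\item The control sets of $S$ and their transitivity sets are
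\[
\D(u)=\cl(\Om^+ub_0)\cap\Om^-ub_0\quad\text{and}\quad\D(u)_0=\Om ub_0,\qquad u\in U .
\]
For $x\in\D(u)_0$, we have $Sx=\Om^+ub_0$ and $S^{-1}x=\Om^-ub_0$.
\item $\D(u)\leq\D(v)$ if and only if $v\in\cl(QuP_0)$, if and only if $v'\leq u$ for some $v'\in U_Qv$.
\item $\D(u)=\D(v)$ if and only if $U_Qu=U_Qv$. The invariant control sets are the $\D(c)$ with $c\in C$, and $\D(1)=\D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Uniqueness follows from Lemma \ref{lem:triple}. Left translates of transverse triples are transverse triples, with the same $Q$. So, by Proposition \ref{prop:group}, we may assume after a conjugation that there is $h\in S\cap A^+$ and that $b_0\in\D_0$. By the same proposition, $Q=T(S)$ is an oriented parabolic subgroup. Define
\begin{equation}\label{eq:omega}
\Om^+=SAN\quad\text{and}\quad\Om^-=S^{-1}AN^- .
\end{equation}
Note that $\Om^+$ is the preimage of $\D_0=Sb_0$ in $G$.

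We first check that this is a transverse triple. Since $Q\subset\Om^+$, we have $\Om^+Q=SQ\subset\Om^+$. Let $u\in Q\cap M_*$. Then $u_0\in Quu_0P_0$, and so $u_0\in Suu_0AN$ by (\ref{eq:sandwich}). This means that $1\in SuAN^-$, or $u\in\Om^-$. Lemma \ref{lem:key}, applied to $S^{-1}$ and the opposite chamber, together with (\ref{eq:bigcell}), now gives
\[
Q^-=P_0^-(Q\cap M_*)P_0^-\subset\Om^- .
\]
Hence $\Om^-Q^-=S^{-1}Q^-\subset\Om^-$. Finally, by (\ref{eq:sandwich}),
\[
(\Om^-)^{-1}\Om^+=AN^-SSAN\subset AN^-Q\subset Q^-Q .
\]

Next we show that $\Om\subset\B(S)$. Given $g\in\Om$, write $g=s_1na$ and $g^{-1}=a'n^-s_2$, with $s_1,s_2\in S$, $n\in N$, $n^-\in N^-$ and $a,a'\in A$. The product $(h^{-k}nh^k)(h^kn^-h^{-k})$ tends to the identity, so it lies in $h^{-1}S$ for large $k$. Then $nh^{2k}n^-\in h^{k-1}Sh^k\subset S$, and therefore
\[
g\,(a^{-1}h^{2k}a'^{-1})\,g^{-1}=s_1nh^{2k}n^-s_2\in S .
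\]
Since $a^{-1}h^{2k}a'^{-1}\in A^+$ for large $k$, we get $g\in\B(S)$.

Conversely, let $g\in\B(S)$. Item 2 of Lemma \ref{lem:key}, applied to $g^{-1}Sg$ and $g^{-1}\Om^+$, gives $m\in M$ with $gm\in\Om^+$. In the same way, $g^{-1}S^{-1}g$ and the opposite chamber give $m'\in M$ with $gm'\in\Om^-$. Then $m'^{-1}m\in Q^-Q\cap M\subset L$, and so $gm\in\Om^-L=\Om^-$. Thus $gm\in\Om$, which proves item 1. If $g\in\Om^+$, we can take $m=1$. Hence $\Om=\B(S)\cap\Om^+$, which is the required description of $\Om$.

By (\ref{eq:sandwich}), $Sub_0=\Om^+ub_0$. The set $S^{-1}ub_0$ is an $S^{-1}$-invariant neighborhood of $ub_0$, so it contains $N^-ub_0=AN^-ub_0$ by (\ref{eq:contract}). Hence $S^{-1}ub_0=\Om^-ub_0$. Together with Lemma \ref{lem:triple}, this gives the formulas of item 2 for the control set $\D(u)$ of $ub_0$. By Lemma \ref{lem:fixed} and item 1, the set of self-accessible points is $\Om M_*b_0$, so there are no other control sets.

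Item 3 follows from Theorem \ref{thm:order} and item 3 of Lemma \ref{lem:cosets}. Item 4 then follows from items 1 and 2 of that lemma, Proposition \ref{prop:group} and the equality $\B(S)=\Om M$.
\end{proof}

We call $(Q,\Om^+,\Om^-)$ the \emph{triple of $(S,\D)$} and $Q$ a \emph{type} of $S$. Changing $\D$ to $\D m$, with $m\in M$, changes the triple to $(m^{-1}Qm,\Om^+m,\Om^-m)$. The preimages in $G$ of $\D(1)_0$ and $\D(u_0)_0$ are $\Om^+$ and $\Om^-u_0$. So the triple can be read from the labelled control sets, and two of these determine all the others.

Item 2 contains the labelling and the fixed point description of \cite{ps1}. By item 4, the group $U(S)$ of \cite{ps2} is $U_Q$. Since item 3 holds for every representative of $U(S)u$, it says, in the notation of \cite{ps2}, Theorem 1.3, that
\[
\D(u)\leq\D(v)\quad\text{if and only if}\quad U(S)v\leq U(S)u .
\]
The implication from right to left is the one proved there.

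Our third main result shows that there are no further restrictions on the control sets.

\begin{theorem}\label{thm:real}
Let $G$ be a connected semisimple Lie group. Every transverse triple $(Q,\Om^+,\Om^-)$ is the triple of a pair $(S,\D)$, where $S$ is an open semigroup and $\D$ is an invariant control set of $S$. One can take
\begin{equation}\label{eq:compression}
S=\{s\in G: s\cl(E^+)\subset E^+ \text{ and } s^{-1}\cl(E^-)\subset E^-\}.
\end{equation}
The triple comes from a connected open semigroup if and only if $\Om^+$ and $\Om^-$ are connected.
\end{theorem}

\begin{proof}
After a left translation, we may assume that $1\in\Om$. By Lemma \ref{lem:triple}, the sets $\cl(E^\pm)$ are compact, so (\ref{eq:compression}) defines an open semigroup. It satisfies $S\subset\Om^+$ and $S^{-1}\subset\Om^-$.

Let $Y\subset\Om$ be compact. By the same lemma, $Y^{-1}\cl(E^+)$ is a compact subset of $N_\T^-Q/Q$, and so $a_t$ contracts it uniformly to the origin. Since $Y$ maps some neighborhood of the origin into $E^+$, we have $Ya_tY^{-1}\cl(E^+)\subset E^+$ for large $t$. The same argument applies to $a_{-t}$ and $E^-$. Therefore
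\begin{equation}\label{eq:large}
Ya_tY^{-1}\subset S\quad\text{for all large } t .
\end{equation}

Let $S'\subset S$ be any open semigroup such that, for each $g\in\Om$, both $ga_t$ and $a_tg^{-1}$ lie in $S'$ for large $t$. By (\ref{eq:large}), $S$ itself is one. As $a_t\in\cl(A^+)$, the semigroup $S'$ meets $A^+$. Moreover, $\Om\subset S'A$ and $\Om\subset S'^{-1}A$. By item 1 of Lemma \ref{lem:triple},
\[
S'AN=\Om^+,\qquad S'^{-1}AN^-=\Om^-,\qquad S'b_0=\Om b_0\subset S'^{-1}b_0 .
\]
Thus the control set $\D$ of $b_0$ is invariant. By (\ref{eq:omega}), the triple of $(S',\D)$ has the given sets $\Om^\pm$, and hence it is the given triple.

If a semigroup is connected, then so are the sets (\ref{eq:omega}). Conversely, suppose that $\Om^+$ and $\Om^-$ are connected. Since $\Om^+$ is homeomorphic to the product of an open subset of $N_\T^-$ with $Q$, the groups $Q$ and $L$ are connected. By (\ref{eq:product}), the open set $\Om$ is connected. Let $S'$ be the connected component of $S$ that contains $a_t$ for all large $t$. It is an open semigroup, because $S'S'$ is connected and contains $a_{2t}$. Given $g\in\Om$, apply (\ref{eq:large}) to a path $Y$ from $1$ to $g$ in $\Om$. The connected set $Ya_tY^{-1}$ contains $a_t$, so $ga_t$ and $a_tg^{-1}$ lie in $S'$ for large $t$. By the previous paragraph, $S'$ has the given triple.
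\end{proof}

\begin{corollary}\label{cor:count}
Suppose that $S$ has an invariant control set, and let its type $Q$ be open in $P_\T$. Then $S$ has $[P_\T:Q]$ invariant control sets and
\[
[P_\T:Q]\,[W:W_\T]
\]
control sets in all. Every $\T\subset\Sigma$ and every open subgroup $Q$ of $P_\T$ occur.
\end{corollary}

\begin{proof}
Since $P_\T=MQ$, the group $U_Q$ projects onto $W_\T$, and $[C:U_Q\cap C]=[P_\T:Q]$. Now apply item 4 of Theorem \ref{thm:class}. The last statement follows from Theorem \ref{thm:real}, as every $Q$ belongs to a transverse triple.
\end{proof}

\subsection{Compact homogeneous spaces}

We first pass from $G/AN$ to the quotients by oriented parabolic subgroups.

\begin{proposition}\label{prop:GR}
Suppose that $G$ has finite center. Let $S$ be an open semigroup with triple $(Q,\Om^+,\Om^-)$, and $R$ an oriented parabolic subgroup. The transitivity sets of $S$ on $G/R$ are the sets $\Om uR/R$, with $u\in U$. The map $QuR\mapsto\Om uR/R$ identifies them with $Q\backslash G/R\simeq U_Q\backslash U/U_R$, and their order with the reverse of the closure order.
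\end{proposition}

\begin{proof}
We may assume that $1\in\Om$. If $y\in G/R$ is self-accessible, then $\{s\in S:sy=y\}$ is a nonempty open subsemigroup of the stabilizer of $y$. This stabilizer is transitive on the compact fiber of $G/AN$ over $y$, so the fiber contains a self-accessible point, by Lemma \ref{lem:exists}. Hence the self-accessible points of $G/R$ form the union of the sets $\Om uR/R$, and each of these lies in the transitivity set of $uR$.

By (\ref{eq:sandwich}), $QuR\subset SuR\subset N^-QuR$. By Lemma \ref{lem:key}, $v\in M_*$ lies in $SuR$ if and only if $v\in\cl(QuR)$. So, by Lemma \ref{lem:cosets}, $uR$ and $vR$ have the same transitivity set if and only if $U_QuU_R=U_QvU_R$. In that case $\Om uR=\Om vR$, since $\Om L=\Om$.
\end{proof}

For $R=MAN$ there are $[W:W_\T]$ control sets, so Corollary \ref{cor:count} contains the product formula of \cite{ps1}.

The next theorem reduces every compact homogeneous space to this case. Braga Barros and Reis \cite{br} used the Levi decomposition to give conditions that determine the number of control sets on such spaces. The facts on cocompact subgroups in the proof are essentially those of \cite{gw,witte}; we include the arguments.

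\begin{theorem}\label{thm:compact}
Let $X$ be a compact homogeneous space of a connected Lie group $G'$. There are a semisimple quotient $G$ of $G'$ with finite center (possibly trivial), an oriented parabolic subgroup $R$ of $G$ and an equivariant map $p:X\to G/R$ with the following property. If $S\subset G'$ is an open semigroup whose image in $G$ has triple $(Q,\Om^+,\Om^-)$, then the transitivity sets of $S$ on $X$ are the sets $p^{-1}(\Om uR/R)$, with $u\in U$. They correspond bijectively to the elements of $Q\backslash G/R$, and their order is the reverse of the closure order. Every oriented parabolic subgroup $Q$ of $G$ occurs.
\end{theorem}

\begin{proof}
Every open semigroup of a quotient of $G'$ is the image of an open semigroup of $G'$. So, by Lemma \ref{lem:fiber}, Proposition \ref{prop:GR} and Theorem \ref{thm:real}, it suffices to obtain $p$ as a composition of inessential maps. An inessential map that is not bijective lowers the dimension. We may therefore assume that every inessential map defined on $X=G'/J$ is bijective, and prove that $X$ has the form $G/R$.

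Let $J_1$ be the product of $J$ with the identity component of the normalizer of its Lie algebra $\mf j$. The space $J_1/J$ is compact and connected. It is the quotient of $J_1/J^0$ by the discrete subgroup $J/J^0$, so it has a finite invariant measure. Hence $J_1=J$, and $\mf j$ is its own normalizer in $\mf g'$.

A connected group of real triangular matrices has a fixed point in every nonempty compact invariant subset of projective space \cite{vinberg}, and hence of a Grassmannian. (Orbits of triangular one-parameter groups converge to fixed points, and one argues by induction on the dimension of the group.) The isotropy subalgebras of $X$ form such a compact set, and each is its own normalizer. Thus every subalgebra of $\mf g'$ whose adjoint action is triangular over $\R$ lies in some isotropy subalgebra. Let $\mf r$ be the radical of $\mf g'$. The ideal $[\mf g',\mf r]$ acts nilpotently, so it lies in $\mf j$. Then $\mf r$ normalizes $\mf j$, and so $\mf r\subset\mf j$. Dividing by the radical, we may assume that $G'=G$ is semisimple. After a change of origin, we may also assume that $\mf a\oplus\mf n\subset\mf j$.

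The subalgebra $\mf j$ is the sum of its intersections with the weight spaces of $\mf a$. If $\alpha$ is a positive root and $0\neq Y\in\mf j\cap\mf g_{-\alpha}$, then $\mf g_{-\alpha}=\ad(Y)^2\mf g_\alpha\subset\mf j$, by the representation theory of the algebra $\mf{sl}(2,\R)$ generated by $Y$ and $\theta Y$. So $\mf j$ is the sum of $\mf j\cap\mf m$, of $\mf a$ and of whole root spaces. Consequently $\mf j+\mf m$ is a subalgebra, and it equals some $\mf p_\Delta$. In the decomposition $\mf j=(\mf j\cap\mf l_\Delta)\oplus\mf n_\Delta$, the first summand is $\theta$-stable. For the Killing form, it follows that $\mf j\cap\mf j^\perp=\mf n_\Delta=\mf p_\Delta^\perp$. Hence $J$ normalizes $\mf p_\Delta$, that is, $J\subset P_\Delta$.

Put $R=JP_\Delta^0$. The subalgebra generated by $\mf a$ and the root spaces in $\mf p_\Delta$ lies in $\mf j$ and is normalized by $P_\Delta$. So $AN$ acts trivially on the compact connected space $R/J$, and $R=(R\cap K)AN$ acts on it through $R\cap K$. This group preserves a Riemannian metric on $R/J$, because $\Ad(K)$ preserves an inner product. Hence $X\to G/R$ is inessential, and $J=R$. Finally, $P_\Delta/R$ is compact and discrete, so $R$ contains a subgroup of finite index of the center of $G$. Dividing by this subgroup makes the center finite.
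\end{proof}

\subsection{Examples}

\begin{example}
Let $G=\mathrm{Sl}(n,\R)$. If $P_\T$ has diagonal blocks of sizes $n_1,\dots,n_k$, then $P_\T/P_\T^0\simeq(\Z/2)^{k-1}$. By Corollary \ref{cor:count}, an integer is the number of control sets of some open semigroup on $\mathrm{SO}(n)$ if and only if it has the form
\[
2^j\,\frac{n!}{n_1!\cdots n_k!},\qquad n_1+\dots+n_k=n,\quad n_i\geq1,\quad 0\leq j\leq k-1 .
\]
For $n=3$ the possible numbers are $1$, $3$, $6$, $12$ and $24$.
\end{example}

\begin{example}
Let $G=\mathrm{Sl}(n,\R)$, with $n\geq2$, and let $Q$ be the stabilizer of the ray through $e_1$. Then $G/Q$ and $G/Q^-$ are the spaces of rays in $\R^n$ and in its dual, and $Q^-Q=\{g:g_{11}>0\}$. The two open positive orthants $E^\pm$ give a transverse triple, and (\ref{eq:compression}) is the semigroup $S$ of matrices with positive entries. So $S$ has type $Q$.

Sending $g$ to the ray through $g^{-1}e_1$ identifies the double cosets $QuP_0$ with the $2n$ hemispheres
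\[
\{x\in\mathbb{S}^{n-1}:\varepsilon x_j>0,\ x_{j+1}=\dots=x_n=0\},\qquad 1\leq j\leq n,\quad\varepsilon=\pm1,
\]
where $u^{-1}e_1=\varepsilon e_j$. Thus $S$ has $2n$ control sets $\D(j,\varepsilon)$ on $\mathrm{SO}(n)$, and
\[
\D(j,\varepsilon)<\D(i,\varepsilon')\quad\text{if and only if}\quad i<j .
\]
In particular, $\D(j,1)$ and $\D(j,-1)$ are never comparable. For $n=3$ and $j=2,3$, these are the two pairs left undecided in \cite{ps2}, Example 1.5.

The transitivity sets are also explicit. Since $\D(u)_0=\Om^+ub_0\cap\Om^-ub_0$, a matrix in $\mathrm{SO}(n)$ with columns $k_1,\dots,k_n$ lies in $\D(j,\varepsilon)_0$ if and only if each of the affine subspaces
\[
\varepsilon k_j+\mathrm{span}(k_1,\dots,k_{j-1})\quad\text{and}\quad \varepsilon k_j+\mathrm{span}(k_{j+1},\dots,k_n)
\]
contains a vector with positive entries.
\end{example}

\begin{example}
Let $G$ be the universal cover of $\mathrm{Sl}(2,\R)$. It acts on $G/AN\simeq\R$ by increasing homeomorphisms that commute with the translations in $C=\pi\Z$. For an integer $m\geq3$, let $F=(\pi/m)\Z$ and
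\[
S=\{g\in G: gx>x \text{ for all } x\in F\}.
\]
By periodicity, $S$ is an open semigroup. No point of $F$ is self-accessible, and the half-lines $(x,\infty)$ with $x\in F$ are invariant. A point $y\notin F$ is fixed by a unipotent element that moves all points outside $y+\pi\Z$ to the right. This element lies in $S$, so $y$ is self-accessible.

Hence the transitivity sets are the components of $\R\setminus F$, and they form $m$ orbits under $C$. A family $\D(u)$, $u\in U$, with $\D(uc)=\D(u)c$ forms at most $|W|=2$ orbits. So the control sets of $S$ cannot be labelled in this way, and the existence of an invariant control set cannot be omitted from Theorem \ref{thm:class}.
\end{example}

\end{document}
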